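\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\mm}{\mathfrak{m}}

\title{Global Identification of Discrete Choice Demand\\ When Most Products Carry Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Lu and Shimizu show that sparse demand shocks identify random-coefficients logit demand without instruments. Their theorem is local, assumes a spark condition, and requires that fewer than half of the products carry shocks. We remove all three restrictions when characteristics are continuously distributed given the shocks. In one market with $J$ products and $m$ parameters, identification is global with up to $J-O(1)$ active shocks. When individual shares are small, it holds with up to $J-m-1$ active shocks, and this count is exact. If shocks depend arbitrarily on characteristics, identification in a large market remains global for any active fraction below one half. Across markets, one unknown pair of products with a common shock is enough: $m$ such markets identify a parametric model, and a population of them identifies the taste distribution nonparametrically.

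\medskip
\noindent\textbf{Keywords:} Demand Estimation, Sparsity, Global Identification, Random Coefficients

\noindent\textbf{JEL Codes:} C14, C35, L00
\end{abstract}

\section{Introduction}

Price elasticities estimated from aggregate data depend on how tastes are separated from unobserved demand shocks. In the model of Berry, Levinsohn, and Pakes (1995, BLP), every taste distribution fits the observed shares once the shocks are adjusted, and instruments are used to choose among these fits. Lu and Shimizu (2026) propose to choose by sparsity. In their model all products in a market share one shock, except for at most $K$ products whose identities are unknown.

Their main identification result (Theorem 2 of their paper) concerns one market with $J$ products and $m$ parameters other than the product-level shocks. It states that the truth is \emph{locally} unique if a matrix built from the characteristics and the derivative of inverse demand has spark above $m+2K$. This does not exclude a distant parameter with a different set of active products. The spark condition involves the unknown parameter and is assumed, not derived. And since a matrix with $J$ rows has spark at most $J+1$, it can hold only if $2K\le J-m$.

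The last restriction binds in simple cases. The Monte Carlo designs of Lu and Shimizu have $m=4$ and $(J,K)=(5,2)$ or $(15,6)$. Neither satisfies $2K\le J-m$, yet their estimator performs well in both. This paper shows that sparsity has much more identifying power than the spark bound indicates. Table~\ref{tab:results} summarizes the results.

\begin{table}[h]
\centering
\caption{Identification without Instruments}\label{tab:results}
\footnotesize
\begin{tabular}{lllll}
\toprule
Result & Data & Active shocks & Tastes & Uniqueness\\
\midrule
Lu--Shimizu & one market & at most $(J-m)/2$ & parametric & local\\
Theorem 1(a) & one market & $J-O(1)$ & parametric & global\\
Theorem 1(b,c) & one market, small shares & $J-m-1$ (sharp) & parametric & global\\
Theorem 2 & one large market & $\alpha J$, any $\alpha<1/2$ & parametric & global\\
Theorem 3(a) & population of markets & $J-2$ (sharp) & nonparametric & global\\
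Theorem 3(b) & $m$ markets & $J-2$ & parametric & global\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.95\linewidth}{\scriptsize\textit{Notes:} Theorems 1 and 3 hold with probability one when characteristics have a density given the shocks. Theorem 2 holds for all shock vectors simultaneously.}
\end{table}

The common idea is that a wrong taste distribution produces very few ties among the shocks it implies. In one market, $m$ free parameters can fit $m$ products exactly, and we show that they cannot fit $m+1$ products with small shares. The difficulty is that products are not separate observations: moving one product changes every share and every inverted shock. We control this interaction with estimates on demand inversion that are uniform in the number of products and in the shocks. Across markets we use a different argument, based on the analyticity of shares along rays in characteristic space.

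Section~\ref{sec:model} sets out the model. Section~\ref{sec:id} states the results and discusses price endogeneity. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\subsection{Related Literature}

The closest work is Lu and Shimizu (2026), who adapt the spark argument of Donoho and Elad (2003). An earlier version (Lu and Shimizu, 2025) states a nonparametric identification result under sparsity, which the current version does not contain. The idea that common shocks can identify tastes nonparametrically is therefore theirs. The contribution of Theorem~\ref{thm:many}(a) is that a single tie at an unknown location suffices, for any fixed $J\ge2$ and without a support condition. Berry and Haile (2014), Dunker, Hoderlein, and Kaido (2023), Lu, Shi, and Tao (2023), and Borusyak, Chen, Hull, and Lei (2025) obtain nonparametric identification from instruments. In linear models, passing the one-half barrier is familiar from the plurality rule for invalid instruments of Guo, Kang, Cai, and Small (2018).

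The principle that $m+1$ generic analytic measurements identify a given $m$-dimensional parameter is due to Sontag (2002); see Alberti, Poletti, Sanna, and Santacesaria (2026, Corollary 2.7) for a recent extension. We use it across markets. It does not apply within a market, where the equations are coupled and, with normal tastes, need not be analytic in the characteristics.

Several other tools have precedents. Fox, Kim, Ryan, and Bajari (2012) identify mixed logit from moments revealed at zero characteristics, in a model without demand shocks; see also Allen and Rehbeck (2020). Salani\'e and Wolak (2019) expand inverse demand around the logit case. Writing log shares as the shock plus a smooth function of own characteristics is central in Lu, Shi, and Tao (2023). Our uniform estimates are analogues of the smoothness results for entropic transport potentials in Carlier, Chizat, and Laborde (2022). We prove the versions we need.

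\section{Model}\label{sec:model}

\subsection{Demand Model}

A market has inside goods $j=1,\ldots,J$ and an outside good $0$. Consumer $i$ obtains utility $x_j^\top\beta_i+\xi_j+\varepsilon_{ij}$, where $\beta_i\in\R^d$ has distribution $F$, the $\varepsilon_{ij}$ are i.i.d.\ standard Gumbel, and $x_0=0$, $\xi_0=0$. The vector $x_j$ contains price and other continuous characteristics, but no constant. Let $X$ be the $J\times d$ matrix with rows $x_j^\top$. Market shares are
\begin{equation}
s_j=\sigma_j(X,\xi;F)=\int\frac{\exp(x_j^\top\beta+\xi_j)}{\sum_{k=0}^J\exp(x_k^\top\beta+\xi_k)}\,dF(\beta).
\end{equation}
As in Lu and Shimizu's identification analysis, shares are observed without sampling error.

For every $X$ and $F$, the map $\xi\mapsto\sigma(X,\xi;F)$ is a bijection from $\R^J$ onto the vectors of positive inside shares with sum below one (Berry, 1994). Its Jacobian is an average of logit Jacobians, so it is positive definite. Given the truth $(F,\xi)$, each rival distribution $\tilde F$ therefore has unique \emph{implied shocks} $\tilde\xi$, defined by
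\begin{equation}\label{eq:implied}
\sigma(X,\tilde\xi;\tilde F)=\sigma(X,\xi;F).
\end{equation}

\subsection{Sparse Demand Shocks}

We call $\xi$ \emph{$K$-sparse} if it can be written as
\begin{equation}\label{eq:sparse}
\xi_j=w_j^\top\gamma+\bar\xi+\eta_j,\qquad \|\eta\|_0\le K,
\end{equation}
where $\|\eta\|_0$ counts nonzero entries. The observed vectors $w_j\in\R^q$, collected in $W$, are arbitrary characteristics with fixed coefficients, such as brand dummies. With $q=0$, (\ref{eq:sparse}) is the decomposition of Lu and Shimizu. The market shock $\bar\xi$, the support of $\eta$, and the values of $\eta$ are all unknown.

Our target is $(F,\xi)$, which determines elasticities and price counterfactuals. Splitting a known $\xi$ into the terms of (\ref{eq:sparse}) is a separate linear problem. For $q=0$ the split is unique if $K<J/2$, or if $K\le J-2$ and the nonzero $\eta_j$ are distinct.

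\subsection{Assumptions}

In the parametric results $F=F_\theta$ with $\theta\in\Theta\subset\R^p$, $p\ge1$, where $\theta$ includes the mean tastes. The number of parameters other than $\eta$ is
\[
m=p+q+1,
\]
which is $d_X+d_\vartheta$ in the notation of Lu and Shimizu. Write $M_\theta(x)=\int e^{x^\top\beta}dF_\theta(\beta)$.

\begin{assumption}[Regular taste family]\label{as:family}
$\Theta$ is a compact subset of an open convex set $U\subset\R^p$, and:
\begin{enumerate}
\item[(i)] For $\theta\in U$, $F_\theta$ is the law of $b(\theta,v)$ when $v$ has density $\rho(\theta,v)$ with respect to a fixed probability measure $\lambda$. The functions $b$ and $\rho$ are smooth in $\theta$. For every multi-index $\alpha$, including zero, $|\partial_\theta^\alpha b|\le C_\alpha B(v)$ and $|\partial_\theta^\alpha\rho|\le C_\alpha$, where $B\ge1$ and $\int e^{aB}d\lambda<\infty$ for all $a>0$.
\item[(ii)] For some $\kappa>0$ and all $\theta,\tilde\theta\in\Theta$,
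\[
\sup_{|x|\le1}|\log M_\theta(x)-\log M_{\tilde\theta}(x)|\ge\kappa|\theta-\tilde\theta|.
\]
\end{enumerate}
\end{assumption}

Part (ii) says that $\theta$ would be regularly identified if tastes were observed. It involves neither the characteristics nor the shocks. The assumption holds for the normal specification of Lu and Shimizu, with means and log standard deviations in any compact set: take $b=\bar\beta+\Sigma^{1/2}v$, $\rho=1$ and $B=1+|v|$, and note that $\log M_\theta(x)=x^\top\bar\beta+x^\top\Sigma x/2$. Correlated normal coefficients, and coefficients specified as nonrandom, are covered in the same way.

\begin{assumption}[Continuous characteristics]\label{as:density}
Conditional on $(\xi,W)$, the matrix $X$ has a Lebesgue density.
\end{assumption}

The density may depend on $\xi$ in any way and may have small support, so every characteristic can be endogenous. The shocks may be discrete.

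\section{Identification and Price Endogeneity}\label{sec:id}

\subsection{Identification in one market}

Fix $R>0$ and let $\B=\{x\in\R^d:|x|\le R\}$. In this subsection all $x_j$ lie in $\B$.

\paragraph{Simple logit.}
Let $q=0$ and suppose tastes are homogeneous. A rival slope $\tilde\beta\ne\beta$ implies $\tilde\xi_j=\xi_j+x_j^\top(\beta-\tilde\beta)$. If $d+2$ implied shocks coincide, the corresponding points $(x_j,\xi_j)$ lie on a hyperplane with nonzero slope. For fixed $\xi$ this happens only on a null set of $X$. A rival thus has at most $m=d+1$ inactive products, however many products are active under the truth.

\paragraph{Random coefficients model.}
With heterogeneous tastes, $\tilde\xi_j-\xi_j$ is a nonlinear function of $x_j$, and this function depends on all products' characteristics and shocks. The logit count nevertheless survives.

\begin{theorem}[Global identification and the exact threshold]\label{thm:one}
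Under Assumption~\ref{as:family} there is $\epsilon>0$, depending only on the taste family, $\Theta$, $R$ and $q$, with the following property. For every $J$, every $\theta\in\Theta$, every $W$ and every $\xi\in\R^J$, and for Lebesgue-almost every $X\in\B^J$, there is no $(\tilde\theta,\tilde\gamma,c)\in(\Theta\setminus\{\theta\})\times\R^q\times\R$ such that
\[
\tilde\xi_j=w_j^\top\tilde\gamma+c
\]
holds at $m+1$ products with $s_j\le\epsilon$. For such $X$, if $\xi$ is $K$-sparse, then $(\theta,\xi)$ is the only pair of a parameter in $\Theta$ and a $K$-sparse shock vector that generates the observed shares, provided that either
\begin{enumerate}
\item[(a)] $K\le J-m-1-1/\epsilon$; or
\item[(b)] $K\le J-m-1$ and $s_j\le\epsilon$ for all inside goods.
\end{enumerate}
The count in (b) cannot be improved:
\begin{enumerate}
\item[(c)] Let $q=0$, let $\theta$ be interior to $\Theta$, and let $K=J-m\ge1$. For every $\epsilon'>0$ there are $\bar\xi$ and a nonempty open set of $(X,\eta_1,\ldots,\eta_K)$ on which, with $\eta_j=0$ for $j>K$, all inside shares are below $\epsilon'$ and some $\tilde\theta\in\Theta\setminus\{\theta\}$ has $K$-sparse implied shocks.
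\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) restricts neither the shares nor the size of the shocks, and its number of inactive products does not grow with $J$. For part (b), the bounds in Appendix~\ref{app:uniform} give $s_j\le Ce^{\omega}/J$, where $\omega$ is the range of $\xi$ over inside goods and $C$ does not depend on $J$. For shocks of bounded range, the threshold $J-m-1$ therefore applies in every sufficiently large market. Under Assumption~\ref{as:density}, the identification statements hold with probability one.
\end{remark}

The null set in Theorem~\ref{thm:one} depends on $\xi$, and it must. Suppose the family allows tastes to be shifted by a vector $a\neq0$, so that $\tilde\xi=\xi-Xa$. Set $\xi_j=x_j^\top a$ for half of the products and $\xi_j=0$ for the others. Both $\xi$ and $\tilde\xi$ are then $\lceil J/2\rceil$-sparse, whatever $X$ is. One half is thus an upper limit when shocks can be tailored to the characteristics. The next result shows that identification is global up to that limit.

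\begin{theorem}[Arbitrary dependence and approximate sparsity]\label{thm:worst}
Let Assumption~\ref{as:family} hold. Let $X^{(J)}\in\B^J$ be designs whose empirical distributions $J^{-1}\sum_j\delta_{x_j}$ converge weakly to a law with a Lebesgue density. For every $a\in(0,1]$ there are $J_0$ and $C$ such that the following holds for $J\ge J_0$. If $\theta,\tilde\theta\in\Theta$ and $\xi,\tilde\xi\in\R^J$ generate the same shares at $X^{(J)}$, and if for some $c\in\R$ and $\delta\ge0$
\[
|\tilde\xi_j-\xi_j-c|\le\delta\quad\text{for at least $aJ$ products},
\]
then $|\tilde\theta-\theta|\le C\delta$.

In particular, fix $\alpha<1/2$ and suppose the number of distinct rows of $W$ is bounded. For all large $J$ and all $K\le\alpha J$, the shares determine $(\theta,\xi)$ among all $\theta\in\Theta$ and all $K$-sparse $\xi$.
\end{theorem}

The condition on the designs holds almost surely when the $x_j$ are i.i.d.\ with a density. The case $\delta>0$ matters for continuous shrinkage priors, under which inactive deviations are small but not zero.

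\subsection{Identification across markets}

Now let $F$ and $\gamma$ be common to all markets, while $\bar\xi$, $\eta$ and the support of $\eta$ vary freely. Say that $\xi$ has a \emph{tie at $\gamma$} if $\xi_j-w_j^\top\gamma=\xi_k-w_k^\top\gamma$ for two distinct inside goods. This is (\ref{eq:sparse}) with $K=J-2$. The next theorem needs no bound on characteristics, shares or parameters.

\begin{theorem}[One tie per market]\label{thm:many}
\mbox{}
\begin{enumerate}
\item[(a)] Let $J\ge2$, and let the random market $(X,W,\xi)$ satisfy Assumption~\ref{as:density}. Suppose $F$ has finite moments of all orders and is determined by them. For every $\tilde F\ne F$ with finite moments of all orders and every $\tilde\gamma$, the implied shocks have a tie at $\tilde\gamma$ with probability zero. Hence, if the true shocks have a tie at $\gamma$ with positive probability, the law of $(X,W,s)$ identifies $F$ among all distributions with finite moments, and so identifies $\xi$ in every market.
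\item[(b)] Consider $T$ markets with $J_t\ge2$, and let Assumption~\ref{as:density} hold for the stacked data. Let $\Theta\subset\R^p$ be open. Suppose each $F_\theta$ has finite moments of all orders, distinct parameters have distinct moment sequences, and $\sigma(X,\xi;F_\theta)$ is continuous in $(X,\xi,\theta)$ and real analytic in $(\xi,\theta)$. With probability one, no $(\tilde\theta,\tilde\gamma)$ with $\tilde\theta\ne\theta$ produces ties in $m$ or more markets. Hence $m$ markets with a tie identify $\theta$ and every $\xi_t$ globally.
\end{enumerate}
\end{theorem}

\begin{remark}
The sparsity requirement in (a) is the weakest possible. With $K=J-1$, (\ref{eq:sparse}) restricts nothing and every $\tilde F$ fits the data. The rival model is not required to satisfy Assumption~\ref{as:density} or to place its ties at the true pair. Normal tastes satisfy the conditions of both parts. In particular, part (b) gives global identification in both sparse Monte Carlo designs of Lu and Shimizu, which have $T\ge10$ and $m=4$.
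\end{remark}

The three theorems are proved in Appendix~\ref{app:proofs}.

\subsection{Comparison with the spark condition and price endogeneity}

\paragraph{Local versus global identification.}
The factor two in the spark condition is unnecessary even in Lu and Shimizu's own setting. Near the true $\eta$, its nonzero entries stay nonzero. A nearby $K$-sparse rival therefore differs from it in at most $K$ coordinates, and their proof goes through with $m+K$ in place of $m+2K$. This local argument can reach at most $K=J-m$. By Theorem~\ref{thm:one}(b,c), with small shares and generic characteristics, global identification costs exactly one more inactive product.

\paragraph{Endogenous prices.}
Assumption~\ref{as:density} requires some continuous variation in characteristics beyond what the shocks determine. That variation need not be observed or independent of $\xi$. Suppose, for example, that prices satisfy Bertrand first-order conditions which can be solved for marginal costs as a $C^1$ function of $X$, given $(\xi,W)$. The map from $X$ to marginal costs and nonprice characteristics is then a $C^1$ map between spaces of equal dimension, so it sends null sets to null sets. If costs and nonprice characteristics have a joint density given $(\xi,W)$, it follows that $X$ does too, whichever equilibrium is played.

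\section{Conclusion}\label{sec:conclusion}

Sparse shocks identify random-coefficients logit demand globally, and most products may carry them. With continuously distributed characteristics, a single market needs only a bounded number of inactive products, and exactly $m+1$ when shares are small. Across markets, one tie suffices even without a parametric taste family. The one-half limit belongs to the worst case in which shocks are tailored to characteristics.

The results have limits. The constants $\epsilon$ and $J_0$ come from compactness and are not explicit. We do not know whether the exact count of Theorem~\ref{thm:one}(b) holds in a single market with large shares. Random coefficients on discrete characteristics or on the constant are not covered, and neither are lognormal tastes in Theorems~\ref{thm:one}, \ref{thm:worst} and \ref{thm:many}(a).

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
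\item Alberti, G.~S., Poletti, D., Sanna, S., and Santacesaria, M. (2026). Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.
\item Allen, R., and Rehbeck, J. (2020). Identification of random coefficient latent utility models. arXiv:2003.00276.
\item Berry, S. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics}, 25, 242--262.
\item Berry, S., and Haile, P. (2014). Identification in differentiated products markets using market level data. \emph{Econometrica}, 82, 1749--1797.
\item Berry, S., Levinsohn, J., and Pakes, A. (1995). Automobile prices in market equilibrium. \emph{Econometrica}, 63, 841--890.
\item Borusyak, K., Chen, J., Hull, P., and Lei, L. (2025). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.
\item Carlier, G., Chizat, L., and Laborde, M. (2022). Displacement smoothness of entropic optimal transport. arXiv:2210.00225.
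\item Donoho, D., and Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. \emph{PNAS}, 100, 2197--2202.
\item Dunker, F., Hoderlein, S., and Kaido, H. (2023). Nonparametric identification of random coefficients in aggregate demand models for differentiated products. \emph{Econometrics Journal}, 26. Preprint arXiv:2201.06140.
\item Fox, J., Kim, K., Ryan, S., and Bajari, P. (2012). The random coefficients logit model is identified. \emph{Journal of Econometrics}, 166, 204--212.
\item Guo, Z., Kang, H., Cai, T.~T., and Small, D. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{Journal of the Royal Statistical Society B}, 80, 793--815.
\item Lu, Z., Shi, X., and Tao, J. (2023). Semi-nonparametric estimation of random coefficients logit model for aggregate demand. \emph{Journal of Econometrics}, 235.
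\item Lu, Z., and Shimizu, K. (2025). Estimating discrete choice demand models with sparse market-product shocks. Bank of Canada Staff Working Paper 2025-10.
\item Lu, Z., and Shimizu, K. (2026). Estimating discrete choice demand models with sparse market--product shocks. arXiv:2501.02381, version of August 2026.
\item Matsumura, H. (1986). \emph{Commutative Ring Theory}. Cambridge University Press.
\item Salani\'e, B., and Wolak, F. (2019). Fast, ``robust'', and approximately correct: Estimating mixed demand systems. NBER Working Paper 25726.
\item Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 12, 553--583.
\end{list}}

\appendix
\section{Identification Proofs}\label{app:proofs}

Section~\ref{app:uniform} shows that the change in implied shocks, scaled by the change in parameters, is close to a nonconstant analytic function of own characteristics. Theorem~\ref{thm:one} follows from this and a dimension count, and Theorem~\ref{thm:worst} follows directly. The proof of Theorem~\ref{thm:many} is independent of Section~\ref{app:uniform}.

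\subsection{Uniform estimates for demand inversion}\label{app:uniform}

Fix a market with $X\in\B^J$ and shocks $\xi$. Mark $n\ge0$ distinct inside goods $j_1,\ldots,j_n$. Let their characteristics $y=(y_1,\ldots,y_n)$ vary over $Y=\{y:|y_i|<R+1\text{ for all }i\}$, holding $\xi$ and the other characteristics fixed. Put $u=(\theta,\tilde\theta,y)\in U\times U\times Y$. The positive constants $c_0$ and $C$, and those implicit in $O(\cdot)$, depend only on the taste family, $R$, $n$ and the order of differentiation. They never depend on $J$, $X$ or $\xi$. Sums over $k$ run from $0$ to $J$.

Let $\pi_k=e^{\xi_k}/\sum_le^{\xi_l}$. Define $\tilde\pi=\tilde\pi(u)$ in the same way from the implied shocks; it is smooth by the implicit function theorem. For a probability vector $\pi$ and $z\in\mathbb C^d$, set
\[
D_\pi(\beta)=\sum_k\pi_ke^{x_k^\top\beta},\qquad
A(z;\theta,\pi)=\int\frac{e^{z^\top\beta}}{D_\pi(\beta)}\,dF_\theta(\beta).
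\]
Equation (\ref{eq:implied}) becomes
\begin{equation}\label{eq:system}
s_k=\pi_kA(x_k;\theta,\pi)=\tilde\pi_kA(x_k;\tilde\theta,\tilde\pi),\qquad k=0,\ldots,J.
\end{equation}
We have $e^{-(R+1)|\beta|}\le D_\pi\le e^{(R+1)|\beta|}$. By Assumption~\ref{as:family}(i), $A$ is entire in $z$ and uniformly bounded on bounded sets. By Jensen's inequality, $A\ge c_0$ at real points with $|z|\le R+2$. Hence $\operatorname{Re}A\ge c_0/2$ on a fixed complex neighborhood $\mathcal N$ of that real ball, and
\[
h(z;u)=\log A(z;\theta,\pi)-\log A(z;\tilde\theta,\tilde\pi)
\]
is holomorphic and uniformly bounded on $\mathcal N$. By (\ref{eq:system}),
\begin{equation}\label{eq:h}
\tilde\pi_k=\pi_ke^{h(x_k;u)},\qquad \tilde\xi_j-\xi_j=h(x_j;u)-h(0;u).
\end{equation}
Thus $s_k$, $\pi_k$ and $\tilde\pi_k$ are comparable up to constant factors. Also $h=0$ when $\tilde\theta=\theta$.

\begin{lemma}\label{lem:bounds}
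\mbox{}
\begin{enumerate}
\item[(i)] Every derivative of $h$ with respect to $u$ is $O(1)$, uniformly on $\mathcal N\times U^2\times Y$.
\item[(ii)] For real $x$ with $|x|<R+2$, $|\nabla_{y_i}h(x;u)|\le C\pi_{j_i}$.
\item[(iii)] If $\theta,\tilde\theta\in\Theta$ and $y\in\B^n$, then
$\max_{|x|\le R+1}h-\min_{|x|\le R+1}h\ge\kappa|\theta-\tilde\theta|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tilde A(x)=A(x;\tilde\theta,\tilde\pi)$ and $\omega_k=\log\tilde\pi_k$. For real $|x|<R+2$ define
\[
T_k(x)=\frac{\tilde\pi_k}{\tilde A(x)}\int\frac{e^{(x+x_k)^\top\beta}}{D_{\tilde\pi}(\beta)^2}\,dF_{\tilde\theta}(\beta).
\]
Then $\sum_kT_k(x)=1$ and $c_0\tilde\pi_k\le T_k(x)\le C\tilde\pi_k$. The numbers $T_k(x_j)-c_0\tilde\pi_k$ are nonnegative and sum over $k$ to $1-c_0$. For any $a\in\R^{J+1}$ this gives
\begin{equation}\label{eq:contraction}
c_0\max_j|a_j|\le\max_j\Big|a_j-\sum_kT_k(x_j)a_k\Big|+c_0\Big|\sum_k\tilde\pi_ka_k\Big|.
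\end{equation}

(i) We show by induction on $\ell\ge1$ that the $u$-derivatives of order $\ell$ of every $\omega_k$ are $O(1)$. Let $\partial$ be a derivative of order $\ell$, and suppose the claim holds for lower positive orders. Substitute $\beta=b(\tilde\theta,v)$, so that
\[
D_{\tilde\pi}=\sum_k\exp\big(\omega_k+x_k^\top b(\tilde\theta,v)\big).
\]
Any derivative of this sum is a sum of the terms $\tilde\pi_ke^{x_k^\top b}$, each multiplied by a fixed polynomial in the derivatives of $\omega_k$ and $x_k^\top b$. Since $\sum_k\tilde\pi_k=1$, the derivatives of order below $\ell$ are $O(e^{CB})$, and
\[
\partial D_{\tilde\pi}=\sum_k\tilde\pi_ke^{x_k^\top b}\,\partial\omega_k+O(e^{CB}).
\]
Also $1/D_{\tilde\pi}\le e^{CB}$. Differentiating under the integral gives the total derivative
\[
\partial[\log\tilde A(x_j)]=-\sum_kT_k(x_j)\,\partial\omega_k+O(1).
\]
The same computation gives $\partial[\log A(x_j;\theta,\pi)]=O(1)$, because $\pi$ does not depend on $u$. Taking logarithms in (\ref{eq:system}) and differentiating yields
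\[
\partial\omega_j-\sum_kT_k(x_j)\,\partial\omega_k=O(1).
\]
Differentiating $\sum_ke^{\omega_k}=1$ yields $\sum_k\tilde\pi_k\partial\omega_k=O(1)$. Now (\ref{eq:contraction}) completes the induction. It follows that all $u$-derivatives of both factors $A$ are bounded on $\mathcal N$, and hence so are those of $h$.

(ii) Let $\partial$ be the derivative in one coordinate of $y_i$, put $l=j_i$, and let $a_k=(\partial h)(x_k;u)$, where $\partial h$ is taken at fixed $z$. By (\ref{eq:h}) and Cauchy's estimate for $\nabla_zh$, we have $\partial\omega_k=a_k$ for $k\ne l$ and $\partial\omega_l=a_l+O(1)$. The direct dependence of either denominator on $y_i$ carries the factor $\pi_l$ or $\tilde\pi_l$, and $T_l=O(\pi_l)$. Therefore
\[
\partial h(x;u)=\sum_kT_k(x)a_k+O(\pi_l),\qquad\sum_k\tilde\pi_ka_k=O(\pi_l).
\]
Setting $x=x_j$ and applying (\ref{eq:contraction}) gives $\max_k|a_k|=O(\pi_l)$. The first equation then gives the claim for all $x$.

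(iii) Let $h_-$ and $h_+$ be the minimum and maximum in question. By (\ref{eq:h}), $e^{h_-}D_\pi\le D_{\tilde\pi}\le e^{h_+}D_\pi$. For $|x|\le R+1$ it follows that
\[
e^{-(h_+-h_-)}\le\frac{A(x;\theta,\pi)}{A(x;\tilde\theta,\pi)}\le e^{h_+-h_-}.
\]
Moreover $\sum_k\pi_kA(x+x_k;\theta,\pi)=M_\theta(x)$, and likewise for $\tilde\theta$. So $M_\theta(x)/M_{\tilde\theta}(x)$ obeys the same bounds for $|x|\le1$. Assumption~\ref{as:family}(ii) gives the result.
\end{proof}

\begin{lemma}\label{lem:limit}
Take any sequence of markets indexed by $N$, with characteristics in $\B$, each with $n$ marked products whose shares tend to zero. Let $\theta_N\ne\tilde\theta_N$ lie in $\Theta$, and set
\[
g_N(x,y)=\frac{h_N(x;\theta_N,\tilde\theta_N,y)}{|\tilde\theta_N-\theta_N|}.
\]
Along a subsequence, $g_N$ converges with all derivatives, locally uniformly on $\{|x|<R+2\}\times Y$, to a function $g(x)$ that is independent of $y$, real analytic and nonconstant.
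\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bounds}(i), Cauchy's estimates and the Arzel\`a--Ascoli theorem, a subsequence of $h_N$ converges locally uniformly with all derivatives. The limit $h_\infty$ is holomorphic in $z$. By Lemma~\ref{lem:bounds}(ii), it does not depend on $y$ at real $x$. Pass to a further subsequence along which $\theta_N$, $\tilde\theta_N$ and $\zeta_N=(\tilde\theta_N-\theta_N)/|\tilde\theta_N-\theta_N|$ converge. Since $h_N$ vanishes when $\tilde\theta=\theta$,
\[
g_N(x,y)=\int_0^1\zeta_N^\top\nabla_{\tilde\theta}h_N\big(x;\theta_N,\theta_N+t(\tilde\theta_N-\theta_N),y\big)\,dt.
\]
The segments lie in the convex hull of $\Theta$, a compact subset of $U$. So $g_N$ converges as claimed to the corresponding integral of $h_\infty$, which is analytic in $x$ and independent of $y$. By Lemma~\ref{lem:bounds}(iii), its oscillation on $\{|x|\le R+1\}$ is at least $\kappa$.
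\end{proof}

\subsection{Proof of Theorem~\ref{thm:one} (one market)}

The limit $g$ may have critical points, so a rank condition on the Jacobian is not available. We use the standard notion of finite multiplicity instead. Let $\mm$ be the maximal ideal of the formal power series ring $\R[[\tau_1,\ldots,\tau_n]]$. Call a smooth map $\Psi$ from a neighborhood of $0\in\R^n$ to $\R^n$, with $\Psi(0)=0$, \emph{finite} if the ideal $I(\Psi)$ generated by the Taylor series of its components contains a power of $\mm$.

We use two facts from commutative algebra (Matsumura, 1986, Theorems 2.2 and 13.5). By Nakayama's lemma, $\mm^k\subset I+\mm^{k+1}$ implies $\mm^k\subset I$. By Krull's height theorem, a proper ideal of a power series ring in $r$ variables that contains a power of the maximal ideal needs at least $r$ generators.

\begin{lemma}\label{lem:finite}
For each $n\ge1$ there is $\epsilon>0$ with the following property. Consider any market with $X\in\B^J$, any $\theta\ne\tilde\theta$ in $\Theta$, and any $n$ marked products with shares at most $\epsilon$. For $e\in\R^d$, let $\Psi_i(\tau)$ be the change in $\tilde\xi_{j_i}$ when each $x_{j_l}$ is moved to $x_{j_l}+\tau_le$, holding $\theta$, $\tilde\theta$ and $\xi$ fixed. Then $\Psi$ is finite for some $e$.
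\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples whose marked shares tend to zero. Take the subsequence and the limit $g$ from Lemma~\ref{lem:limit}, and arrange that the marked characteristics converge to $y^\circ\in\B^n$. At each $y_i^\circ$ the Taylor series of $g$ has a nonzero homogeneous term of positive degree. Choose $e$ at which these $n$ polynomials are all nonzero.

Let $\Psi^N$ be the map for the $N$th market, divided by $|\tilde\theta_N-\theta_N|$. This scaling does not change its ideal. By (\ref{eq:h}), each Taylor coefficient of $\Psi^N$ converges to the corresponding coefficient of
\[
\Psi^\infty_i(\tau)=g(y_i^\circ+\tau_ie)-g(y_i^\circ).
\]
By the choice of $e$, $I(\Psi^\infty)=(\tau_1^{k_1},\ldots,\tau_n^{k_n})$ for some finite $k_i\ge1$. Put $\mu=\prod_ik_i$ and
\[
d_k(\Psi)=\dim_\R\R[[\tau]]/(I(\Psi)+\mm^k).
\]
Then $d_{\mu+1}(\Psi^\infty)\le\mu$. The number $d_{\mu+1}(\Psi)$ is the corank of the linear map $(a_i)\mapsto\sum_ia_i\Psi_i$ on series truncated at degree $\mu$. Corank is upper semicontinuous, so $d_{\mu+1}(\Psi^N)\le\mu$ for large $N$.

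For such $N$ we have $0=d_0\le d_1\le\cdots\le d_{\mu+1}\le\mu$, so $d_k=d_{k+1}$ for some $k$. This means that $\mm^k\subset I(\Psi^N)+\mm^{k+1}$. By Nakayama's lemma $\Psi^N$ is finite, a contradiction.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\Phi$ be a smooth map from an open subset of $\R^L$ to $\R^n$, and let $Z\subset\Phi^{-1}(0)$. Suppose that through every $z\in Z$ there is an $n$-dimensional affine subspace on which the restriction of $\Phi$, centered at $z$, is finite. Then $Z$ is covered by countably many smooth submanifolds of dimension $L-n$.
\end{lemma}

\begin{proof}
We show by induction on $r=0,\ldots,n$ that $Z$ is covered by countably many submanifolds of dimension $L-r$, each with a single chart. The case $r=0$ is clear. Let $r<n$, let $S$ be one of these submanifolds, and let $z\in Z\cap S$.

Choose affine coordinates $(\tau,v)\in\R^n\times\R^{L-n}$ centered at $z$ such that the given subspace is $\{v=0\}$. By finiteness, the ideal of $\R[[\tau,v]]$ generated by the components of $\Phi$ and of $v$ contains a power of the maximal ideal. Restriction to $S$ is a surjective homomorphism onto a power series ring in $L-r$ variables, and it maps the maximal ideal onto the maximal ideal. If every $\Phi_i|_S$ had zero Taylor series at $z$, the $L-n$ elements $v_l|_S$ would generate a proper ideal containing a power of the maximal ideal. Since $L-n<L-r$, this contradicts Krull's theorem.

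Thus some $\Phi_i|_S$ vanishes at $z$ to a finite order $k\ge1$. For some multi-index $\alpha$ with $|\alpha|=k-1$, the point $z$ then lies in
\[
\{\partial^\alpha(\Phi_i|_S)=0,\ \nabla\partial^\alpha(\Phi_i|_S)\ne0\},
\]
where derivatives are taken in the chart of $S$. These sets form a countable family of hypersurfaces of $S$, and each is covered by countably many charts.
\end{proof}

\paragraph{The main statement and parts (a) and (b).}
Take $\epsilon$ from Lemma~\ref{lem:finite} with $n=m+1$. Fix $J$, $\theta$, $W$, $\xi$ and products $j_1,\ldots,j_n$. On $\R^{Jd}\times U\times\R^q\times\R$, which has dimension $Jd+m$, define
\[
\Phi_i(X,\tilde\theta,\tilde\gamma,c)=\tilde\xi_{j_i}(X,\tilde\theta)-w_{j_i}^\top\tilde\gamma-c,\qquad i=1,\ldots,n.
\]
Let $Z$ be the set of zeros with $X\in\B^J$, $\tilde\theta\in\Theta\setminus\{\theta\}$ and $s_{j_i}\le\epsilon$ for all $i$. Lemma~\ref{lem:finite} verifies the hypothesis of Lemma~\ref{lem:cover}. So $Z$ is covered by countably many submanifolds of dimension $Jd-1$, and its projection onto $X\in\R^{Jd}$ is null. A finite union over the choices of products proves the main statement.

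A $K$-sparse rival has at least $J-K$ inactive products, and fewer than $1/\epsilon$ products have shares above $\epsilon$. Under (a) or (b), at least $m+1$ of the rival's inactive products therefore have shares at most $\epsilon$. Hence $\tilde\theta=\theta$, and $\tilde\xi=\xi$ by uniqueness of inversion.

\paragraph{Part (c).}
Here $m=p+1$. The $m$ functions $1$ and $\partial_{\theta_l}\log M_\theta(x)$, $l=1,\ldots,p$, are linearly independent on the interior of $\B$. Indeed, suppose $a_0+\zeta^\top\nabla_\theta\log M_\theta(x)$ vanishes there. Setting $x=0$ gives $a_0=0$, and analyticity extends the identity to all $x$. Then $\sup_{|x|\le1}|\log M_{\theta+t\zeta}-\log M_\theta|=O(t^2)$, so $\zeta=0$ by Assumption~\ref{as:family}(ii).

Let $S=\{1\}\cup\{K+2,\ldots,J\}$, which has $m\ge2$ elements. By linear independence we can choose $X^*$ in the interior of $\B^J$ such that the $m\times m$ matrix with rows $(\nabla_\theta\log M_\theta(x^*_j)^\top,1)$, $j\in S$, is nonsingular. Take $\xi=\bar\xi\mathbf 1$ and let $\bar\xi\to-\infty$. By dominated convergence, inside shares tend to zero, $\partial\log\sigma/\partial\xi\to I$, and $\nabla_\theta\log\sigma_j\to\nabla_\theta\log M_\theta(x_j^*)$. Hence
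\[
\nabla_{\tilde\theta}\tilde\xi_j\big|_{\tilde\theta=\theta}\longrightarrow-\nabla_\theta\log M_\theta(x_j^*).
\]
Fix $\bar\xi$ so negative that inside shares are below $\epsilon'$ and the system $\tilde\xi_j-c=0$, $j\in S$, has a nonsingular Jacobian in $(\tilde\theta,c)$ at its solution $(\theta,\bar\xi)$.

By the implicit function theorem, the system has a solution with $\tilde\theta\in\Theta$ for all $X$ near $X^*$ and all small $\eta_1,\ldots,\eta_K$. Its implied shocks are constant on $S$, so they are $K$-sparse. If $\eta_1\ne0$, the true shocks are not constant on $S$, so $\tilde\theta\ne\theta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:worst} (arbitrary dependence)}

Suppose the first claim fails. Then there are $J_N\to\infty$ and pairs satisfying its hypothesis with $|\tilde\theta_N-\theta_N|>N\delta_N$. Apply Lemma~\ref{lem:limit} with $n=0$. By (\ref{eq:h}), there are numbers $c_N$ such that $|g_N(x_j)-c_N|\le1/N$ for at least $aJ_N$ products. The $g_N$ are uniformly bounded on $\B$, so along a subsequence $c_N\to c^*$.

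For each $\delta'>0$, the closed set $\{x\in\B:|g(x)-c^*|\le\delta'\}$ has empirical mass at least $a$ for large $N$. By the portmanteau theorem its mass under the limit law is at least $a$. Letting $\delta'\downarrow0$ shows that $\{g=c^*\}$ has positive Lebesgue measure. This is impossible for a nonconstant analytic function.

For the second claim, let $W$ have at most $L$ distinct rows. Two $K$-sparse vectors are both inactive on at least $(1-2\alpha)J$ products. At least $(1-2\alpha)J/L$ of these products share the same $w_j$, and $\tilde\xi_j-\xi_j$ is constant on them. The first claim with $\delta=0$ gives $\tilde\theta=\theta$, and hence $\tilde\xi=\xi$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:many} (many markets)}

\begin{lemma}\label{lem:ties}
Let $F$ and $\tilde F$ have finite moments of all orders, not all equal. For every $\xi\in\R^J$, every pair of distinct inside goods $j,k$ and every $c\in\R$, the set $\{X:\tilde\xi_j-\tilde\xi_k=c\}$ is Lebesgue-null.
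\end{lemma}

\begin{proof}
\emph{Step 1: analyticity along rays.} For any distribution $F$ and any $X$, the map $(r,\xi)\mapsto\sigma(rX,\xi;F)$ is real analytic on $(0,\infty)\times\R^J$. To see this, put $a_l=\max_{0\le l'\le J}x_{l'}^\top\beta-x_l^\top\beta\ge0$ and write the choice probabilities as
\[
\frac{e^{\xi_j-ra_j}}{\sum_{l=0}^Je^{\xi_l-ra_l}}.
\]
At a real point $(r_0,\xi)$ the denominator is at least $\min_le^{\xi_l}$, because some $a_l$ is zero. For complex $r$ with $|r-r_0|\le\delta\le r_0/2$ and every $a\ge0$,
\[
|e^{-ra}-e^{-r_0a}|\le\delta ae^{-r_0a/2}\le\delta/r_0.
\]
The choice probabilities are therefore holomorphic and bounded on a complex neighborhood of $(r_0,\xi)$, with neighborhood and bound independent of $\beta$. Their integral is holomorphic there too. By the analytic implicit function theorem, the implied shocks $\tilde\xi(r)$ at characteristics $rX$ are analytic in $r>0$.

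\emph{Step 2: expansion at $r=0$.} Let $n\ge1$ be the lowest order at which the moments of $F$ and $\tilde F$ differ. Let $P(v)$ be the vector of inside logit probabilities at utilities $\xi+v$, and let $\pi_0,\ldots,\pi_J$ be the probabilities at $v=0$. A superscript $[n]$ denotes the homogeneous Taylor term of degree $n$ at zero. All derivatives of $P$ are bounded, so
\[
\sigma(rX,\xi;F)-\sigma(rX,\xi;\tilde F)=r^n\int P^{[n]}(X\beta)\,d(F-\tilde F)+O(r^{n+1}).
\]
By (\ref{eq:implied}), the left side equals $\sigma(rX,\tilde\xi(r);\tilde F)-\sigma(rX,\xi;\tilde F)$. The implicit function theorem at $r=0$ gives $\tilde\xi(r)\to\xi$. So the left side is $(\Lambda+o(1))(\tilde\xi(r)-\xi)$, where $\Lambda$ is the invertible matrix with entries $\pi_l1\{l=l'\}-\pi_l\pi_{l'}$, $1\le l,l'\le J$. Since $(\Lambda v)_j/\pi_j-(\Lambda v)_k/\pi_k=v_j-v_k$,
\begin{equation}\label{eq:expansion}
\tilde\xi_j(r)-\tilde\xi_k(r)=\xi_j-\xi_k+r^nQ(X)+o(r^n),
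\end{equation}
where
\[
Q(X)=\int f^{[n]}(X\beta)\,d(F-\tilde F),\qquad
f(v)=\frac{e^{v_j}-e^{v_k}}{\pi_0+\sum_{l=1}^J\pi_le^{v_l}}.
\]

\emph{Step 3: the polynomial $Q$ is nonzero.} We first show that $f^{[n]}\not\equiv0$. Suppose otherwise. Then all derivatives of order $n$ of
\[
\bar f(v_0,v)=f(v-v_0\mathbf 1)=\frac{e^{v_j}-e^{v_k}}{\sum_{l=0}^J\pi_le^{v_l}}
\]
vanish at zero. Let $G(t)=\pi_je^t/(1-\pi_j+\pi_je^t)$, so that $G'=G(1-G)$ and $G(0)=\pi_j$. On the line where $v_j=t$ and all other coordinates are zero,
\[
\bar f=\frac{G-\pi_j}{\pi_j(1-\pi_j)},\qquad
\partial_{v_0}\bar f=-\frac{\pi_0\,(G'+\pi_jG-\pi_j)}{\pi_j(1-\pi_j)^2}.
\]
The first identity gives $G^{(n)}(0)=0$, which is false for $n=1$. For $n\ge2$, differentiating the second identity $n-1$ times gives $G^{(n-1)}(0)=0$ as well.

Now $G^{(l)}=H_l(G)$ for the polynomials $H_1(z)=z(1-z)$ and $H_{l+1}(z)=z(1-z)H_l'(z)$. By Rolle's theorem and induction, $H_l$ has degree $l+1$ and has $l+1$ distinct roots in $[0,1]$. But $H_{n-1}(\pi_j)=H_n(\pi_j)=0$ makes $\pi_j$ a double root of $H_{n-1}$, a contradiction.

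Choose $a\in\R^J$ with $f^{[n]}(a)\ne0$. Choose $e\in\R^d$ with $\int(e^\top\beta)^nd(F-\tilde F)\ne0$, which is possible because some moment of order $n$ differs. Then $Q(ae^\top)$ is the product of these two numbers, so $Q\not\equiv0$.

\emph{Step 4: conclusion.} The polynomial $Q$ is homogeneous, so $Q(X)\ne0$ for almost every $X$ on the unit sphere. For these $X$, Step 1 and (\ref{eq:expansion}) show that $\tilde\xi_j(r)-\tilde\xi_k(r)$ is analytic and nonconstant on $(0,\infty)$. It equals $c$ for at most countably many $r$. The set in the lemma is closed, and integration in polar coordinates shows that it is null.
\end{proof}

\paragraph{Part (a).}
Since $F$ is determined by its moments, some moment of $\tilde F$ differs from that of $F$. Condition on $(\xi,W)$ and apply Lemma~\ref{lem:ties} to each pair $j,k$ with $c=(w_j-w_k)^\top\tilde\gamma$. By Assumption~\ref{as:density}, a tie has probability zero. The implied shocks of any candidate distribution are a known function of $(X,s)$. So the law of the data singles out $F$ as the only candidate that, for some coefficient on $w$, produces ties with positive probability.

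\paragraph{Part (b).}
We follow the dimension-reduction argument of Sontag (2002), with Lemma~\ref{lem:ties} supplying the separation it requires. Condition on all $(\xi_t,W_t)$. There are finitely many ways to choose $m$ markets and one pair $(j,k)$ in each. Fix one choice and label the markets $1,\ldots,m$. On $S_0=(\Theta\setminus\{\theta\})\times\R^q$, which has dimension $m-1$, define the analytic functions
\[
\phi_t(\tilde\theta,\tilde\gamma)=\tilde\xi_{jt}-\tilde\xi_{kt}-(w_{jt}-w_{kt})^\top\tilde\gamma,
\]
and let $S_t=\{\phi_1=\cdots=\phi_t=0\}\subset S_0$. The function $\phi_t$ depends on the characteristics only through $X_t$.

Suppose $X_1,\ldots,X_{t-1}$ are such that $S_{t-1}$ is covered by countably many connected analytic submanifolds of $S_0$ of dimension at most $m-t$. This holds for $t=1$. Choose one point in each submanifold. By Lemma~\ref{lem:ties}, for almost every $X_t$ the function $\phi_t$ is nonzero at all the chosen points. On each submanifold it then vanishes to finite order at every zero. As in the last paragraph of the proof of Lemma~\ref{lem:cover}, its zeros are covered by countably many connected analytic submanifolds of lower dimension. On a submanifold of dimension zero it has no zeros.

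After $m$ steps, $S_m$ is empty for almost every $X_1$, then almost every $X_2$, and so on. The set of $(X_1,\ldots,X_m)$ with $S_m\ne\emptyset$ is measurable: it is the projection of the $\sigma$-compact set of characteristics, rival parameters in $S_0$ and rival shocks that satisfy (\ref{eq:implied}) and the ties. By Fubini's theorem it is null, and Assumption~\ref{as:density} completes the proof. \hfill$\square$

\end{document}
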